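\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\items}{\mathcal{G}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\know}{\mathcal{K}}

\title{On Learning to Manipulate Iterated Round Robin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Iterated Round Robin (IRR), agents may revise their bids after seeing a provisional allocation, and the items are handed out only at the end. Lucet et al.\ showed that if only the allocation is announced, cautious agents without memory never leave their truthful bids. We ask how long hiding the bids protects the mechanism from one agent who does have a memory, and who uses the iterations as experiments while the other bids stay fixed. For every fixed number $n$ of agents, we determine up to a constant factor how many iterations she needs, in the worst case, to find an exact best response for her additive utility.

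We first consider two agents, and show that the answer for $m$ items is $\Theta(\log m)$. We then turn to $n\geq 3$ agents, where we prove a lower bound of $\Omega(m/n)$ and an upper bound of $O(nm\log n)$. The answer is thus $\Theta(m)$ for every fixed $n\geq3$. The lower bounds hold for randomized strategies. The upper bounds are achieved by deterministic strategies that learn, in polynomial time, enough to predict the allocation resulting from any bid.
\end{abstract}

\section{Introduction}

Round Robin (RR) allocates indivisible items by letting the agents choose one at a time, in a fixed cyclic order. In its centralized version, each agent bids a ranking of the items and the mechanism picks on her behalf \cite{BL11}. With truthful bids and additive utilities, the outcome is envy-free up to one item \cite{CKMPSW19}. However, an agent who knows the other bids can often gain by postponing an item that nobody is about to take. Computing her best response is NP-hard in general \cite{ABLM17}, but takes polynomial time for two agents \cite{BL14}, and indeed for any fixed number of agents \cite{FG19,XL19}.

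Lucet et al.\ \cite{LSBBMN26} recently studied Iterated Round Robin (IRR), in which the agents revise their bids until nobody wishes to, and only the last allocation is implemented. They compare two levels of information. When the bids are public, agents manipulate and the process may cycle, as first observed in \cite{AGW17}. When only the allocation is public, and the agents are cautious and have no memory, nobody ever manipulates: a bid that might be profitable might also be harmful.

A harmful bid, though, costs nothing if it can be withdrawn at the next iteration. An agent with a memory can therefore submit bids only to see what happens. This suggests a quantitative question: \emph{how many iterations separate partial information from full information?} The answer matters to an organizer who hides the bids and must decide how many revisions to allow. Even a polynomial bound is not immediate. The agent has $m!$ bids to choose from, she does not see the order of the picks, and each of her picks can change all later picks of the others.

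The effect of memory on convergence is left open in \cite{LSBBMN26}, but to our knowledge the question above has not been raised. The closest work is that of Fahrenkrog-Petersen et al.\ \cite{FFMMS26}, in which one side of a matching market varies its lists over repeated runs in order to uncover the lists of the other side. Here a single agent experiments, and she competes with the others for the items. Learning from outcomes has also been studied for an outside observer of a priority mechanism \cite{BMM14}, and for a player in repeated cake cutting \cite{BP26}. Known query bounds for RR \cite{LMSW24} and for serial dictatorships \cite{CR22} concern a designer who can question the agents directly.

We answer the question for one experimenting agent who faces fixed bids and seeks an exact best response. With two agents and $m$ items (Section~\ref{sec:two}), $\Theta(\log m)$ iterations are necessary and sufficient. In that time she recovers the whole bid of her opponent, except possibly for the order of its last two items. Thus a constant fraction of the $m$ bits in each announced allocation can be turned into information about the hidden bid. The constant in our upper bound is very large, so this result is an asymptotic one. With any fixed number $n\geq3$ of agents (Section~\ref{sec:many}), the answer is $\Theta(m)$. A third agent thus makes learning exponentially slower, but $O(nm\log n)$ iterations suffice for all $n$. We begin with the formal model.

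\section{Model}\label{sec:model}

We follow the model of \cite{LSBBMN26}, and add to it one agent with a memory.

\medskip
\noindent\textbf{Static setting.} There is a set $\agents=\{1,\ldots,n\}$ of $n\geq2$ agents and a set $\items$ of $m\geq n$ items. Agent $i$ has an additive utility function $v_i$, which gives distinct nonnegative values to the items. A \emph{bid} is a ranking of $\items$, written from top to bottom. The \emph{truthful} bid ranks the items by decreasing value. Turns $1,\ldots,m$ belong to agents $1,2,\ldots,n,1,2,\ldots$, and at each turn the agent picks the first available item in her bid.

From the point of view of agent $i$, a \emph{world} $c=(c_j)_{j\neq i}$ specifies the bids of the other agents. We write $\RR(r,c)$ for the allocation obtained when she bids $r$ in world $c$, and $A(j)$ for the bundle of agent $j$ in an allocation $A$. A bid $r$ is a \emph{best response} to $c$ if it maximizes $v_i(\RR(r,c)(i))$ over all bids.

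\begin{definition}[equivalent worlds]
Two worlds $c$ and $c'$ are \emph{equivalent} if $\RR(r,c)=\RR(r,c')$ for every bid $r$.
\end{definition}

\noindent\textbf{Iterated setting.} IRR starts from the truthful bids. At each iteration, the allocation is announced and one agent may change her bid. Neither the bids nor the order of the picks are announced. If agent $j$ bids $r_j$ and sees $A$, her \emph{information set} consists of the worlds in which $r_j$ yields $A$. A \emph{cautious manipulation} is a bid that gives her at least $v_j(A(j))$ in all these worlds, and more in one of them. A \emph{cautious} agent makes no other change to her bid.

\begin{theorem}[from \cite{LSBBMN26}]\label{thm:cautious}
In any instance, if all bids are truthful, then no agent has a cautious manipulation.
\end{theorem}

The cautious manipulations of an agent do not depend on the utilities of the others. We may therefore apply Theorem~\ref{thm:cautious} to an instance in which the current bids of the others are truthful, which gives the following.

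\begin{observation}\label{obs:still}
A cautious agent who bids truthfully never changes her bid, whatever the other agents do.
\end{observation}

We single out one agent $i$, the \emph{prober}, who remembers all iterations and may change her bid freely. We assume that the world she faces is fixed. By Observation~\ref{obs:still}, this is the case when the other agents are cautious.

\begin{definition}[probing strategy]
A \emph{probe} in world $c$ consists in bidding some $r$ and observing $\RR(r,c)$. A \emph{strategy} knows $n$, $\items$, $i$ and $v_i$, and chooses each probe in view of the earlier ones. It \emph{finds a best response} if, in every world $c$, it outputs a best response to $c$. It \emph{reconstructs the world} if, in every world $c$, it outputs a world equivalent to $c$. A randomized strategy must succeed with probability at least $1/2$ in every world.
\end{definition}

We always count probes in the worst case. After reconstructing the world, the prober can compute a best response without further probes, in polynomial time if $n$ is fixed \cite{FG19,XL19}. We therefore prove our upper bounds for reconstruction and our lower bounds for best responses. Together they give our main result.

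\begin{theorem}\label{thm:main}
Fix $n\geq 2$ and the prober $i$. In the worst case over $v_i$, the number of probes needed to find a best response is $\Theta(\log m)$ if $n=2$, and $\Theta(m)$ if $n\geq3$. The same bounds hold for reconstructing the world, and they hold for both deterministic and randomized strategies.
\end{theorem}

Both lower bounds use the usual averaging argument. If a randomized strategy succeeds with $q$ probes, then for any family of worlds, some deterministic strategy with $q$ probes succeeds on at least half of the family.

\section{Two Agents}\label{sec:two}

In this section $n=2$, and the world is the bid $\sigma=\sigma_1\cdots\sigma_m$ of the \emph{opponent}. Under a bid $r$, an item is \emph{won} if the prober receives it, and \emph{lost} otherwise. We start with the only inference rule that the prober will need.

\begin{observation}\label{obs:reveal}
If $r$ ranks $x$ above $y$, $x$ is lost and $y$ is won, then $\sigma$ ranks $x$ above $y$.
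\end{observation}

Indeed, $x$ is gone when the prober picks $y$, so $y$ was available when the opponent picked $x$. We say that the probe \emph{reveals} the pair $(x,y)$. A pair is \emph{known} if it is in the transitive closure of the pairs revealed so far.

To analyse a probe, we follow the order of $\sigma$ rather than the order of the turns. A related description of the bundles that an agent can obtain appears in \cite[Observation~1]{AGW17}.

\begin{definition}[height and lead]
The \emph{height} $h_p(r)$ is the rank of $\sigma_p$ in the restriction of $r$ to $\{\sigma_p,\ldots,\sigma_m\}$, rank $1$ being the top. The \emph{lead} $\ell_p(r)$ is defined as follows. We set $\ell_1=1$ if the prober picks first, and $\ell_1=0$ otherwise. Then $\ell_{p+1}=\ell_p-1$ if $\sigma_p$ is won, and $\ell_{p+1}=\ell_p+1$ if it is lost.
\end{definition}

\begin{example}
Let the prober pick first, with $r=abcd$ and $\sigma=bcda$. She wins $a$ and $c$. The heights are $(2,2,2,1)$ and the leads are $(1,2,1,2)$. The won items are those whose height is at most their lead.
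\end{example}

\begin{lemma}\label{lem:walk}
For all bids $r,r'$ and all integers $U,\Delta\geq0$, the following hold.
\begin{enumerate}
\item[(i)] Item $\sigma_p$ is won if and only if $h_p\leq\ell_p$.
\item[(ii)] We have $\ell_p\geq0$, and $\ell_p$ is odd if and only if turn $p$ belongs to the prober.
\item[(iii)] If $h_p\leq U$, then $\ell_{p+1}\leq\max(\ell_p-1,U)$.
\item[(iv)] If $|h_p(r)-h_p(r')|\leq\Delta$ for all $p$, then $|\ell_p(r)-\ell_p(r')|\leq\Delta+1$ for all $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $S=\{\sigma_p,\ldots,\sigma_m\}$, and let $t$ be the number of lost items outside $S$. Then $\ell_p=\ell_1+t-(p-1-t)$. The opponent picks her items in the order of $\sigma$, so these $t$ items are her first $t$ picks.

Suppose that she has a $(t+1)$-th turn. At that turn she picks from $S$, so all items outside $S$ are gone. The prober has had $\ell_1+t$ turns, and thus holds $\ell_p$ items of $S$. As the opponent holds none, they are the first $\ell_p$ items of $S$ in $r$. If $\sigma_p$ is among them, it is won. Otherwise the opponent picks it now. If there is no such turn, the prober wins all of $S$ and has at most $\ell_1+t$ turns in total, so $h_p\leq|S|\leq\ell_p$.

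(ii) By (i), the lead decreases only when it is at least $1$. Its parity alternates.

(iii) If $\ell_p\geq U$, then $\sigma_p$ is won. Otherwise $\ell_{p+1}\leq\ell_p+1\leq U$.

(iv) The difference $\ell_p(r)-\ell_p(r')$ starts at $0$. When it is at most $\Delta-1$, its next value is at most $\Delta+1$. When it is at least $\Delta$, the inequality $h_p(r')\leq\ell_p(r')$ implies $h_p(r)\leq\ell_p(r)$, so the difference does not increase. The other direction is symmetric.
\end{proof}

The lower bound follows by counting.

\begin{proposition}\label{prop:lower2}
When $n=2$, for every utility function of the prober, any randomized strategy that finds a best response needs at least $\frac12\log_2m-O(1)$ probes.
\end{proposition}

\begin{proof}
Let $k\geq\lfloor m/2\rfloor$ be the number of turns of the prober, and let $S$ be the set of her $k$ best items. Consider the $k!$ worlds in which $\sigma_p\in S$ exactly when turn $p$ is hers, and the other items appear in a fixed order. The bid $\sigma$ wins $S$, so every best response wins exactly $S$. Under such a bid, $\ell_p=1$ whenever $\sigma_p\in S$, and hence $h_p=1$. A best response must therefore order $S$ as $\sigma$ does, and no bid is a best response in two of these worlds.

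A deterministic strategy with $q$ probes has at most $2^{mq}$ possible outputs. Hence $2^{mq}\geq k!/2$, which gives the bound.
\end{proof}

We now show that this bound is tight up to a constant factor.

\begin{theorem}\label{thm:upper2}
When $n=2$, a deterministic polynomial-time strategy reconstructs the world with $O(\log m)$ probes.
\end{theorem}

The strategy maintains an approximation of $\sigma$, and halves its error with a constant number of probes. The plan of sorting in logarithmically many rounds through successive approximations is that of Ajtai, Koml\'os and Szemer\'edi \cite{AKS83}. We cannot use their network, because the prober does not choose which pairs are compared.

For an integer \emph{scale} $\delta\geq1$, we write
\[
e=3000\,\delta,\qquad d=64\,e,\qquad \kappa=8d/\delta .
\]
Note that $\kappa$ is an absolute constant.

\begin{definition}[pass]
A \emph{pass} at scale $\delta$ starts by computing a ranking $\rho$ that agrees with all known pairs. We number its positions by all the integers, those outside $[1,m]$ being empty. A \emph{chunk} is an interval of positions $(k\delta,(k+1)\delta]$ with $k\in\mathbb Z$. Given a multiple $\alpha$ of $\delta$, the \emph{windows} are the intervals $(\alpha+32dk,\;\alpha+32dk+8d]$ with $k\in\mathbb Z$. Each window consists of $\kappa$ chunks. Given a permutation of $\{1,\ldots,\kappa\}$, we form a bid by applying it to the chunks of every window, and deleting the empty positions. The pass probes all bids obtained in this way.
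\end{definition}

Only the value of $\alpha$ modulo $32d$ matters, so a pass makes at most $4\kappa\cdot\kappa!=O(1)$ probes. To measure progress, let $\know(u,M)$ be the property that
\[
(\sigma_a,\sigma_b)\text{ is known whenever } b-a\geq u\text{ and }a\leq m-M .
\]
If $\know(u,M)$ holds at the start of a pass, then $h_p(\rho)\leq u$ for all $p\leq m-M$. If $\know(d,0)$ holds, then the position of every $\sigma_p$ in $\rho$ lies in $(p-d,p+d)$. For a window $(\alpha,\alpha+8d]$, this has three consequences, which we use freely below.
\begin{itemize}
\item If $\alpha+d\leq p\leq\alpha+7d$, then $\sigma_p$ lies in the window.
\item If $p\geq\alpha+d$, then $\sigma_p$ does not lie above the window.
\item If $\alpha-d\leq p\leq\alpha+7d$, then $\sigma_p$ lies in no other window.
\end{itemize}

We first show that the gaps between the windows keep the lead small.

\begin{lemma}\label{lem:entry}
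Suppose that $\know(d,0)$ and $\know(u,M)$ hold at the start of a pass, with $1\leq u\leq d$. Let $r$ be a bid of the pass with a window $(\alpha,\alpha+8d]$, where $\alpha\leq m-M$. Then $\ell_{p_0}(r)\leq u$ for $p_0=\max(1,\alpha-d)$.
\end{lemma}

\begin{proof}
The rankings $r$ and $\rho$ disagree only on pairs inside a window. So all heights of $r$ are at most $d+8d$, and all leads are at most $9d$ by Lemma~\ref{lem:walk}(iii). If $\alpha-23d\leq p<p_0$, then $\sigma_p$ lies in no window, so $h_p(r)=h_p(\rho)\leq u$. We apply Lemma~\ref{lem:walk}(iii) with $U=u$ along these indices. Either they start at $p=1$, where the lead is already at most $u$, or there are $22d$ of them. In both cases $\ell_{p_0}\leq u$.
\end{proof}

The next lemma is the main step. To compare two items, we place them close together and slide them down the bid. Roughly speaking, they are won at first and lost at the end, and we make sure that they do not change hands at the same time. The parameter $M$ is needed because the argument is weaker near the bottom of $\sigma$.

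\begin{lemma}\label{lem:sweep}
Suppose that $\know(d,0)$ and $\know(u,M)$ hold, for integers $1\leq u\leq d$ and $0\leq M\leq2d$. After a pass at scale $\delta$, $\know(3e,\;u+M/2+4e)$ holds.
\end{lemma}

\begin{proof}
We first consider items $x=\sigma_a$ and $y=\sigma_b$ that lie in different chunks $X$ and $Y$, with
\begin{equation}\label{eq:pair}
e\leq b-a<d\qquad\text{and}\qquad m-a\geq u+M/2+2e ,
\end{equation}
and we show that the pass reveals $(x,y)$.

Choose a multiple $\alpha$ of $\delta$ with $a-3d<\alpha\leq a-2d$. Then $\alpha\leq m-M$, and the window $(\alpha,\alpha+8d]$ contains every $\sigma_p$ with $a\leq p\leq\min(m,a+4d)$. Let $I=\{\sigma_a,\ldots,\sigma_{a+e-1}\}$. In $\rho$, this set lies within $2d+e=387000\,\delta$ consecutive positions, so it meets at most $387001$ chunks. At least $2998\,\delta$ of its items lie outside $X\cup Y$. Among the chunks of the window other than $X$ and $Y$, take the $800$ that contain the most items of $I$, and let $W$ be their union. Then
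\[
|W\cap I|\;\geq\;\frac{800\cdot2998}{387001}\,\delta\;\geq\;6\delta .
\]

Call the items of $X\cup Y\cup W$ \emph{special}. There are at most $802\,\delta\leq e/3$ of them. Call the other $T=\kappa-802$ chunks of the window \emph{ordinary}. For $0\leq t\leq T$, let $r^t$ be the bid of the pass that arranges the window as follows: the first $t$ ordinary chunks, then $X$, then $Y$, then the remaining ordinary chunks, then $W$. The ordinary chunks keep their relative order, and so do the chunks of $W$.

\medskip
\noindent\textbf{Claim 1.} The items of $W\cap I$ are lost under every $r^t$, and $x$ is lost under $r^T$.

\smallskip
It suffices to show that an item $\sigma_p\in I$ is lost whenever $r^t$ places it below all ordinary chunks. By \eqref{eq:pair}, we have $m-p\geq u+M/2+e$.

By Lemma~\ref{lem:entry}, $\ell_{p_0}\leq u$. Let $p_0\leq q<p$. If $\sigma_q$ is not special, then only special items have changed their order with respect to it. If moreover $q\leq m-M$, this gives $h_q(r^t)\leq u+e/3$. At most $e/3$ indices $q$ violate the first condition. At most $M/2$ violate the second, since $p\leq m-M/2$. Each of these exceptions raises the lead by at most one, so Lemma~\ref{lem:walk}(iii) yields
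\[
\ell_p\leq u+M/2+2e/3 .
\]
On the other hand, the $\min(m-p,3d)$ items that follow $\sigma_p$ in $\sigma$ lie in the window. Those that are not special are above $\sigma_p$ in $r^t$. Since $3d\geq u+M/2+e$, we get
\[
h_p>\min(m-p,3d)-e/3\geq u+M/2+2e/3 .
\]
Thus $\sigma_p$ is lost.

\medskip
\noindent\textbf{Claim 2.} Item $y$ is won under $r^0$.

\smallskip
Suppose that it is lost. Among $\sigma_a,\ldots,\sigma_{b-1}$, the items outside $X\cup Y$ are below $y$ in $r^0$ and above $y$ in $\sigma$. By Observation~\ref{obs:reveal}, they are all lost. Hence $\ell_b\geq\ell_a+(e-2\delta)-2\delta\geq2\delta$. But $X$ and $Y$ open the window, and none of $\sigma_b,\ldots,\sigma_m$ lies above the window. So $h_b\leq2\delta\leq\ell_b$, a contradiction.

\medskip
\noindent\textbf{Claim 3.} If $t$ is the least index such that $x$ is lost under $r^t$, then $y$ is won under $r^t$.

\smallskip
Such an index exists by Claim~1. Suppose that $y$ is lost under $r^t$. Then $t\geq1$ by Claim~2, and $x$ is won under $r^{t-1}$. From $r^{t-1}$ to $r^t$, two chunks move past one chunk in each window, so every height changes by at most $2\delta$. By Lemma~\ref{lem:walk}(i) and (iv),
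\begin{equation}\label{eq:margin}
h_a(r^t)-\ell_a(r^t)\leq4\delta+1 .
\end{equation}

From now on, all quantities refer to $r^t$. Let $\omega$ and $\mu$ be the numbers of won and lost items among $\sigma_a,\ldots,\sigma_{b-1}$. By Claim~1, $\mu\geq6\delta$. By Observation~\ref{obs:reveal}, the $\omega$ won items are above $y$ in $r^t$. So at least $\omega+h_b$ of the items $\sigma_a,\ldots,\sigma_m$ are ranked at least as high as $y$. Those that are below $x$ belong to $(X\cup Y)\setminus\{x\}$. Therefore $h_a\geq\omega+h_b-2\delta+1$. Since $y$ is lost, $h_b\geq\ell_b+1=\ell_a+\mu-\omega+1$. Together these give
\[
h_a-\ell_a\geq\mu-2\delta+2\geq4\delta+2,
\]
which contradicts \eqref{eq:margin}.

\medskip
Every $r^t$ ranks $x$ above $y$, so Claim~3 shows that $(x,y)$ is revealed.

Finally, consider any $a$ and $b$ with $b-a\geq3e$ and $m-a\geq u+M/2+4e$. Since $e>2\delta$, there is some $p\in[a+e,a+2e]$ such that $\sigma_p$ shares a chunk with neither $\sigma_a$ nor $\sigma_b$. Each of the pairs $(\sigma_a,\sigma_p)$ and $(\sigma_p,\sigma_b)$ either satisfies \eqref{eq:pair} or is already known by $\know(d,0)$. Hence $(\sigma_a,\sigma_b)$ is known after the pass.
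\end{proof}

Once the error is bounded by a constant, one more pass removes it. The proof is a short case analysis, given in Appendix~\ref{app:last}.

\begin{lemma}\label{lem:last}
Let $\delta=1$, and suppose that $\know(d,0)$ holds. After a pass, every ranking that agrees with the known pairs is equivalent to $\sigma$, and differs from $\sigma$ at most in the order of its last two items.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper2}]
Start with the least power of two $\delta\geq1$ for which $d\geq m$. Then $\know(d,0)$ holds vacuously. While $\delta\geq2$, make three passes at scale $\delta$. By Lemma~\ref{lem:sweep}, applied first with $(u,M)=(d,0)$, they establish in turn
\[
\know(3e,68e),\qquad\know(3e,41e),\qquad\know(3e,28e).
\]
Since $b-a\geq32e$ implies $a\leq m-32e$, the last property implies $\know(d/2,0)$. We can thus halve $\delta$ and repeat. When $\delta=1$, we apply Lemma~\ref{lem:last}. There are $O(\log m)$ passes, each of which takes $O(1)$ probes and polynomial time.
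\end{proof}

\section{Three or More Agents}\label{sec:many}

With a third agent, a part of agent $2$'s bid may be visible only if agent $2$ gets there before agent $3$ has emptied it. The prober can speed agent $2$ up by taking the items in her way. In the following construction, doing so also speeds agent $3$ up, which hides all later parts. Each probe then inspects only one of linearly many places.

\begin{theorem}\label{thm:lower3}
Let $n\geq3$ and $K=\lfloor m/(52n)\rfloor\geq1$. For any prober, there is a utility function for which any randomized strategy that finds a best response needs at least $K/2-1$ probes. This holds even if each probe also discloses the order of the picks.
\end{theorem}

\begin{proof}
We give each agent who precedes the prober an extra item of her own, at the top of her bid. These items disappear before the first turn of the prober, and we ignore them from now on. After a cyclic renaming, the prober is agent $1$. A \emph{round} consists of one turn of each of the agents $1,\ldots,n$.

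Let $T=7K$ and $R=16K+1$. For each \emph{stage} $s\in\{1,\ldots,K\}$, we create a list $C_s$ of seven \emph{cheap} items and a list $D_s$ of seven \emph{dear} items. There is one more dear item $z$. These $2T+1$ items are called \emph{useful}. Each agent $j\geq3$ has $3R$ \emph{private} items, which she ranks first. Those of agent $3$ are $w_1,\ldots,w_{3R}$, in this order, and we write
\[
x_s=w_{7s-2},\qquad u_s=w_{7s-1}.
\]
We have used at most $(3R+1)n\leq52Kn$ items, and we add dummy items to reach $m$.

The prober values dear items at $5$, cheap items at $4$, and all others at $0$. To make the values distinct, we add positive perturbations whose sum is less than $1$. They cannot reverse a strict inequality between unperturbed utilities, so we ignore them.

We consider $K+1$ worlds, which differ only in the bid of agent $2$. In world $c^0$, this bid starts with
\[
C_1\,u_1\,D_1\;\;C_2\,u_2\,D_2\;\cdots\;C_K\,u_K\,D_K\;\;z .
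\]
World $c^s$ is obtained from $c^0$ by moving $x_s$ up to the position just below $u_s$.

In all these worlds, agent $2$ picks among her first $15K+2\leq R$ items as long as a useful item remains. This period thus lasts at most $R$ rounds. During it, each agent $j\geq3$ picks only her own private items: by induction, they are taken only by agents $1$, $2$ and $j$, so they do not run out. Hence all useful items go to agents $1$ and $2$, and some useful item remains after $T$ rounds.

\medskip
\noindent\textbf{Claim 1.} In world $c^s$ with $s\geq1$, the prober can obtain utility $5T+6$.

\smallskip
Let her bid start with $D_1\cdots D_{s-1}\,C_s\,D_s\,D_{s+1}\cdots D_K\,z$. Each stage $s'<s$ takes seven rounds, in which she picks $D_{s'}$, agent $2$ picks $C_{s'}$, and agent $3$ picks seven items that include $u_{s'}$.

In rounds $7s-6,\ldots,7s-3$, the prober picks four items of $C_s$, while agent $2$ picks the other three and then $u_s$. In round $7s-2$, the prober picks an item of $D_s$, and agent $2$ picks $x_s$ just before agent $3$ would have. Agents $1$ and $2$ then share the other six items of $D_s$ in three rounds.

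From round $7s-2$ on, agent $3$ picks $w_{\tau+2}$ in round $\tau$. So in each stage $s'>s$, the prober picks $D_{s'}$, agent $2$ picks $C_{s'}$, and $u_{s'}$ is gone before agent $2$ reaches it. The prober finally picks $z$. She has $T+2$ useful items, four of which are cheap, for a utility of $5T+6$.

\medskip
\noindent\textbf{Claim 2.} In world $c^0$, every bid gives the prober utility at most $5T+5$.

\smallskip
We may assume that she receives at least $T+2$ useful items. Call a pick of some $u_s$ by agent $2$ a \emph{detour}. Detours occur in increasing order of stages. Suppose that the $k$-th detour takes $u_s$ in round $\tau$. The $\tau-1$ earlier picks of agent $3$ and the $k-1$ earlier detours all lie in $\{w_1,\ldots,w_{7s-2}\}$, so
\begin{equation}\label{eq:early}
\tau\leq7s-k .
\end{equation}
The $14s-7$ useful items above $u_s$ and the earlier detours were picked in the $2\tau-1$ earlier turns of agents $1$ and $2$. So $2\tau-1\geq14s-8+k$. With \eqref{eq:early}, this gives $3k\leq7$. There are therefore at most two detours.

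A useful item remains after $T+1$ rounds, so each of the first $T+1$ picks of agent $2$ is a useful item or a detour. She receives at most $T-1$ useful items. Hence there are exactly two detours, she receives exactly $T-1$ useful items, and the prober receives exactly $T+2$.

Consider again the $k$-th detour, with $k\in\{1,2\}$. Suppose that agent $2$ receives $f$ useful items from the stages before $s$, and $f'$ items from $C_s$. Then $\tau=f+f'+k$. At her turn in round $f+k$, she picks from $C_s\cup\{u_s\}$. So the $14(s-1)$ useful items of the earlier stages are gone by then, and the prober has at most $f+k$ of them. Thus $2f+k\geq14(s-1)$. Since $f$ is an integer and $k\in\{1,2\}$, this gives $f+k\geq7s-6$. By \eqref{eq:early}, $f'\leq6-k$, so the prober receives at least $k+1$ items of $C_s$.

The two detours belong to different stages, so the prober has at least $2+3$ cheap items. Her utility is at most $5(T+2)-5$.

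\medskip
\noindent\textbf{Claim 3.} For each bid, there is at most one $s\geq1$ such that the sequences of picks in $c^s$ and $c^0$ differ.

\smallskip
At the first turn where they differ, say in round $\tau$, agent $2$ picks $x_s$ in $c^s$. As $x_s$ is still available, the $\tau-1$ earlier picks of agent $3$ lie in $\{w_1,\ldots,w_{7s-3}\}$. In particular $\tau\leq T$. Item $u_s$ and the $14s-7$ useful items above it are gone, and they were picked by agents $1$ and $2$. So $2\tau-1\geq14s-6$, that is, $\tau-1\geq7s-3$. Hence agent $3$ has picked all of $w_1,\ldots,w_{7s-3}$, including $u_1,\ldots,u_{s-1}$. All these picks also occur in $c^0$. Thus $s$ is the least index such that agent $3$ does not receive $u_s$ in $c^0$, which determines $s$.

\medskip
We can now conclude. Run a deterministic strategy with $q$ probes in $c^0$, and consider its probes together with its output $r$. By Claim~3, for all but at most $q+1$ values of $s$, each of these bids produces the same picks in $c^s$ as in $c^0$. In such a world $c^s$, the strategy also outputs $r$. By Claim~2, this bid gives utility at most $5T+5$, so by Claim~1 it is not a best response. The strategy thus succeeds in at most $q+1$ of the worlds $c^1,\ldots,c^K$. Success on half of them requires $q\geq K/2-1$.
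\end{proof}

We now turn to the upper bound. Large parts of the other bids may have no effect on any allocation, so we first identify the parts that matter.

\begin{definition}[shortlist]
Given a world $c$, the \emph{reduced execution} is the execution of RR in which the turns of the prober are skipped. The other turns keep their numbers. Let $\tau$ be a turn of an agent $j\neq i$. We write $B_\tau$ for the set of items picked before turn $\tau$ in the reduced execution, and $k_\tau$ for the number of turns of the prober before $\tau$. The \emph{shortlist} $H_\tau$ is the list of the first $k_\tau+1$ items of $\items\setminus B_\tau$ in $c_j$.
\end{definition}

Part (i) of the next lemma is due to Flammini and Gilbert \cite[Lemma~4 and the discussion after it]{FG19}. We include its short proof.

\begin{lemma}\label{lem:short}
Let $\tau$ be a turn of an agent $j\neq i$.
\begin{enumerate}
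\item[(i)] Under every bid, all items of $B_\tau$ are gone before turn $\tau$, and at that turn agent $j$ picks the first available item of $H_\tau$.
\item[(ii)] If the first $k_\tau$ items of the bid form a set $P$ disjoint from $B_\tau$, then the set of items picked before turn $\tau$ is exactly $B_\tau\cup P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We show by induction that the available items always form a subset of those available in the reduced execution. A turn of the prober preserves this. At any other turn, the item picked in the reduced execution is either gone already, or is the first available item of the agent and is picked. So $B_\tau$ is gone before turn $\tau$. Exactly $k_\tau$ other items are gone, so some item of $H_\tau$ is available, and $j$ picks the first one.

(ii) By induction on the turns before $\tau$, the prober picks the items of $P$, and the other agents make the same picks as in the reduced execution.
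\end{proof}

It therefore suffices to learn the shortlists. Each has at most $n$ items that were not in the previous shortlist of the same agent. Finding each new item by binary search would cost a factor $\log m$. We avoid this factor by maintaining lower bounds on the ranks of all remaining items.

\begin{theorem}\label{thm:upper3}
For all $m\geq n\geq2$, a deterministic polynomial-time strategy reconstructs the world with $O(nm\log n)$ probes.
\end{theorem}

\begin{proof}
We compute $H_\tau$ for the turns $\tau\leq m-1$ of the other agents, in increasing order. The set $B_\tau$ is known when we reach $\tau$, since it consists of the first items of the earlier shortlists.

For each agent $j\neq i$, we maintain a list $L_j$, initially empty, and a \emph{pool} $N_j$, initially $\items$. Each item $g$ of the pool has a \emph{label} $\lambda_j(g)$, initially $0$. The label is a lower bound on the number of items of the pool that $c_j$ ranks above $g$. Whenever an item leaves the pool, we decrease all positive labels by one, which keeps them valid. A turn $\tau$ of agent $j$ is processed in three steps.
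\begin{enumerate}
\item[(1)] Delete the items of $B_\tau$ from $L_j$ and $N_j$.
\item[(2)] Raise the labels, as described below.
\item[(3)] While $|L_j|\leq k_\tau$, find the first item of $N_j$ in $c_j$, as described below, and move it from $N_j$ to the end of $L_j$. We call this an \emph{extraction}.
\end{enumerate}
After Step~(1), $L_j$ and $N_j$ partition $\items\setminus B_\tau$, and $L_j$ is an initial segment of the restriction of $c_j$ to this set. So $L_j=H_\tau$ after Step~(3).

At the first turn of $j$, the list is empty and $k_\tau\leq1$. At a later turn, it starts with $k_{\tau-n}+1=k_\tau$ items, and Step~(1) deletes $n-1$ items in total. Hence $0\leq k_\tau-|L_j|\leq n-1$ whenever we probe, and Step~(3) makes at most $n$ extractions.

All probes have the same form. We choose a set $E\subseteq N_j$ of $k_\tau-|L_j|$ items, and call $N_j\setminus E$ the \emph{menu}. The bid lists $L_j$, then $E$, then the menu in an order of our choice, then $B_\tau$. By Lemma~\ref{lem:short}(ii), the menu is exactly the set of items available at turn $\tau$. Its size is $\mu=m-\tau+1\geq2$.

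\medskip
\noindent\textbf{Raising the labels.} We choose $E$ arbitrarily and list the menu by nondecreasing label. Let $g$ be the $t$-th item that the prober picks from the menu. She can identify it, since she picks in the order of her bid. Agent $j$ has picked $t$ items of the menu while $g$ was available, so we replace $\lambda_j(g)$ by $\max(\lambda_j(g),t)$. Step~(2) consists of $n\lceil\ln(m/n)\rceil\leq m$ such probes at the first turn of $j$, and of $2n$ such probes at each later turn.

For an integer $R\geq1$, call an item of the pool \emph{$R$-low} if its label is less than $R$, and let $\nu(R)$ be the number of such items. We claim that after Step~(2),
\begin{equation}\label{eq:labels}
\nu(R)\leq2n(R+n)\qquad\text{for all }R\geq1 .
\end{equation}

In one probe, the menu starts with its $F\geq\nu(R)-(n-1)$ items that are $R$-low. Fewer than $tn$ items of the menu are gone before the prober's $t$-th pick from it. So her first $\lfloor F/n\rfloor\geq\nu(R)/n-2$ picks from the menu exist and are $R$-low. All but at most $R-1$ of them cease to be $R$-low. The new value $\nu'(R)$ is thus at most $(1-1/n)\nu(R)+R+1$. Equivalently,
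\[
\nu'(R)-n(R+1)\leq\Bigl(1-\frac1n\Bigr)\bigl(\nu(R)-n(R+1)\bigr).
\]
At the first turn of $j$, we start from $\nu(R)\leq m$ and end with $\nu(R)\leq n(R+1)+n$, which implies \eqref{eq:labels}. At a later turn, at most $2n$ items have left the pool since \eqref{eq:labels} was last established. Its instance for $R+2n$ shows that we start from $\nu(R)\leq2n(R+3n)\leq6n(R+n)$. Since $(1-1/n)^{2n}<1/6$, we end with $\nu(R)\leq n(R+1)+n(R+n)$. This proves \eqref{eq:labels}.

\medskip
\noindent\textbf{Extracting an item.} The first item $g^*$ of the pool has label $0$. We start with the set $C$ of all items of label $0$, which we call \emph{candidates}. At most $n-1$ items have left the pool since Step~(2), so all candidates were $n$-low at that time. By \eqref{eq:labels}, $|C|\leq4n^2$.

While $|C|\geq2$, we choose $E$ so that the menu contains $\min(|C|,\mu)$ candidates, and we list these first in the menu. We then discard from $C$ the candidates in the menu that agent $j$ does not receive. Item $g^*$ is never discarded: if it is in the menu, agent $j$ picks it at turn $\tau$. Between any two picks of candidates by $j$ from the menu, the prober has a turn at which such a candidate is available, so she picks one. Hence at least $\lfloor\min(|C|,\mu)/2\rfloor$ candidates are discarded.

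Since $|C|\leq|N_j|\leq\mu+n-1$ and $\lfloor\mu/2\rfloor\geq\mu/3$, we have $|C|\leq\mu$ after at most $3n/\mu+1$ probes. After at most $\lceil\log_2(4n^2)\rceil$ further probes, $C=\{g^*\}$.

\medskip
\noindent\textbf{Counting the probes.} Over all turns, Step~(2) uses at most $3nm$ probes. Step~(3) uses at most
\[
\sum_{\mu=2}^{m}n\Bigl(\frac{3n}{\mu}+O(\log n)\Bigr)=O(n^2\log m+nm\log n)
\]
probes. This is $O(nm\log n)$, because $n\ln m=n\ln n+n\ln(m/n)\leq m\ln n+m$.

\medskip
\noindent\textbf{The output.} Let $\hat c_j$ list the items extracted for $j$ in order of extraction, followed by all other items. For a turn $\tau\leq m-1$ of $j$, the list $H_\tau$ consists of the items extracted for $j$ up to and including that turn, with those of $B_\tau$ removed. By induction on $\tau$, the world $\hat c$ therefore has the same sets $B_\tau$ and the same shortlists as $c$ at these turns. By Lemma~\ref{lem:short}(i), every bid produces the same first $m-1$ picks in both worlds, and hence the same allocation. All computations take polynomial time.
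\end{proof}

Theorem~\ref{thm:main} now follows from Proposition~\ref{prop:lower2} and Theorems~\ref{thm:upper2}, \ref{thm:lower3} and~\ref{thm:upper3}.

\section{Conclusion}

We measured the distance between the two information settings of IRR by the number of iterations that one agent, facing fixed bids, needs in order to go from one to the other. In Section~\ref{sec:two}, we showed that this number is $\Theta(\log m)$ for two agents. In Section~\ref{sec:many}, we showed that it is $\Theta(m)$ for any fixed number $n\geq3$ of agents, and $O(nm\log n)$ in general. So among cautious agents, and with no limit on revisions, hiding the bids only delays an optimal manipulation by polynomially many iterations.

Several questions remain. When $n$ grows, our bounds leave a gap between $m/n$ and $nm\log n$. For two agents, it would be useful to have a logarithmic strategy with a small constant. Our lower bounds concern exact best responses in the worst case, so they do not show that a smaller number of revisions is harmless, and one may ask how quickly an approximate best response can be learned. Finally, if several agents probe during the same run, each faces a changing world, and our strategies no longer apply.

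\appendix
\section{Appendix}

\subsection{Missing proof from Section~\ref{sec:two}}\label{app:last}

\begin{proof}[Proof of Lemma~\ref{lem:last}]
Fix $b\leq m-1$, and consider the window $(\alpha,\alpha+8d]$ with $\alpha=b-4d$. Since $\delta=1$, the pass tries every order of this window. Consider the bids that order it as $\sigma$ does, except that $\sigma_b$, $\sigma_{b+1}$ and $\sigma_{b+2}$ (if it exists) may be permuted among themselves.

Let $r$ be such a bid. By Lemma~\ref{lem:entry} with $(u,M)=(d,0)$, we have $\ell_{p_0}\leq d$. For $p_0\leq p<b$, we have $h_p(r)\leq h_p(\rho)\leq d$, so the lead stays at most $d$. For $b-3d\leq p<b$, item $\sigma_p$ lies in the window, and no item that follows it in $\sigma$ lies above the window. So $h_p(r)=1$. Either these indices start at $p=1$, or there are $3d$ of them. In both cases, Lemma~\ref{lem:walk}(iii) gives $\ell_b\leq1$. By Lemma~\ref{lem:walk}(ii), the value of $\ell_b$ is the same for all these bids. Moreover, the heights of $\sigma_b,\sigma_{b+1},\sigma_{b+2}$ depend only on their relative order.

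\medskip
\noindent\textbf{(1) Turn $b$ belongs to the opponent.} Then $\ell_b=0$. Under the order of $\sigma$, item $\sigma_b$ is lost and $\sigma_{b+1}$ is won, which reveals $(\sigma_b,\sigma_{b+1})$. If $b\leq m-2$, the order $\sigma_b\sigma_{b+2}\sigma_{b+1}$ gives heights $(1,2,1)$ and leads $(0,1,2)$ at indices $b,b+1,b+2$. This reveals $(\sigma_b,\sigma_{b+2})$.

\medskip
\noindent\textbf{(2) Turn $b$ belongs to the prober.} Then $\ell_b=1$. If $b\leq m-2$, the order $\sigma_{b+2}\sigma_b\sigma_{b+1}$ gives heights $(2,2)$ and leads $(1,2)$ at indices $b,b+1$. This reveals $(\sigma_b,\sigma_{b+1})$.

\medskip
If turn $m-1$ belongs to the opponent, all consecutive pairs of $\sigma$ are known, and they determine $\sigma$. Otherwise, all consecutive pairs except possibly the last are known, and so is $(\sigma_{m-2},\sigma_m)$ when $m\geq3$. They determine $\sigma$ up to the order of its last two items. That order affects a pick of the opponent only if exactly these two items remain. This can happen only at turn $m-1$, which is not hers.
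\end{proof}

\end{document}
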